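# A Converse to Dimension Reduction via Color Refinement: Exactness, Tractability, and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement reduces the dimension of a smooth convex program without changing its optimal value. We prove a converse. Fix a family Γ of continuous functions whose arguments range over a compact interval. Consider all programs with box domains whose objective and inequality constraints are nonnegative sums of members of Γ, and assume that no value of a variable dominates a nearby value. Then the reduction is exact for all these programs if and only if one increasing change of variable makes every member of Γ convex. We assume no smoothness, and Γ need not contain any linear function.

The same condition is equivalent to connectedness of all feasible sets and to the absence of spurious local minima. If it fails, approximate feasibility is NP-hard. If it holds and Γ is a finite set of rational polynomials, normalized programs can be solved to additive error ε in time polynomial in their size and 1/ε, without knowing the change of variable.

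Without the domination assumption, and for variables in arbitrary compact metric spaces, we show that exactness is equivalent to midpoint convexity for some commutative operation, and that its failure again implies NP-hardness.

**Keywords:** color refinement, dimension reduction, hidden convexity, complexity dichotomy, means

## 1 Introduction

We study programs

$$\begin{aligned}&\text{minimize } F(x)\\ &\text{subject to } G_i(x)\le b_i\quad(1\le i\le m),\\ &\qquad l\le x\le u,\end{aligned}$$

in which $F$ and the $G_i$ are nonnegative combinations of terms $f(x_{j_1},\dots,x_{j_k})$, with $f$ drawn from a fixed family $\Gamma$. The family $\{x,-x\}$ gives linear programs. Other families give convex quadratically constrained programs, geometric programs, or all polynomial programs of a given degree.

Color refinement partitions the variables and constraints of a program into colors, and the reduced problem keeps one of each color. This reduction is exact for linear programs [8] and convex quadratic programs [12]. Zhu [17] proved exactness for all smooth convex programs; see also [18]. He showed that none of his conditions on the coloring can be dropped, and he proposed studying non-affine transformations of the individual variables. This leaves open whether convexity itself is needed, and how much such transformations can add.

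We show that these transformations account for everything. Suppose that $\Gamma$ consists of continuous functions on powers of a compact interval, and that no value of a variable dominates a nearby value. Then the reduction is always exact if and only if $\Gamma$ becomes convex after one increasing change of variable (Theorem 1). For arbitrary continuous families on compact metric spaces, the criterion is convexity with respect to an abstract midpoint operation (Theorem 2). In both settings, approximate feasibility is NP-hard whenever the reduction is not always exact. Finite polynomial families for which it is exact admit an approximation scheme (Theorem 3).

Xia [16, Section 5] conjectured informally that every optimization problem solvable in polynomial time has a hidden convex reformulation. Assuming $\mathrm P\ne\mathrm{NP}$, our results prove a precise form of this for the classes above.

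The closest earlier classifications concern finite domains. Thapper and Živný [15] showed that minimizing a sum of functions from a finite-valued family is either solved by a basic linear program or NP-hard; the algorithmic half is in [10]. Butti and Dalmau [6] and Barto and Butti [4] connected such linear programs to color refinement. We take from this literature the use of symmetric operations and the linear program in Section 3.5.

Over the reals, the hardness theorems of Bodirsky, Jonsson, and von Oertzen [5] and of Miltzow and Schmiermann [11] assume that addition is available as a constraint, which fixes the coordinate in advance. Here the coordinate has to be constructed. Fatkhullin, He, Lan, and Wolf [7, Proposition 2] give one NP-hard construction from functions convexified by different transformations. Under our assumptions, every family with no common transformation is NP-hard.

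Section 2 fixes notation. Section 3 states and proves the theorems and examines their hypotheses. Sections 4 and 5 give open questions and a summary.

## 2 Preliminaries

### 2.1 Programs over a Family

A *family* $\Gamma$ consists of a collection of nonempty compact metric spaces, called *sorts*, and a collection of continuous functions $f:D_1\times\dots\times D_k\to\mathbb R$, where each $D_r$ is a sort.

Every variable ranges over a sort. A *term* is an expression $f(x_{j_1},\dots,x_{j_k})$ with matching sorts, in which variables may repeat. A *$\Gamma$-sum* is a finite combination of terms with nonnegative real coefficients. A *system* is a finite list of constraints $G_i\le b_i$ with each $G_i$ a $\Gamma$-sum. A *$\Gamma$-program* minimizes a $\Gamma$-sum $F$ subject to a system, and its value is $+\infty$ if the system is infeasible. A point is *$\varepsilon$-feasible* if each coordinate lies in its sort and $G_i\le b_i+\varepsilon$ for all $i$.

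Our main case is a *real family*. This is a set of continuous functions $I^k\to\mathbb R$, of any arities, where $I$ is a nondegenerate compact interval with rational endpoints. Its sorts are all intervals $[l,u]\subseteq I$, including single points, and each function may be restricted to any product of sorts. This gives the programs displayed in Section 1.

### 2.2 Reduction Colorings

Write

$$F=\sum_f\sum_{j_1,\dots,j_k}A^f_{j_1\dots j_k}f(x_{j_1},\dots,x_{j_k}),\qquad G_i=\sum_f\sum_{j_1,\dots,j_k}P^f_{ij_1\dots j_k}f(x_{j_1},\dots,x_{j_k}).$$

We use the tensor definition of [17], with $f$ in place of a monomial. Suppose that each index set of a tensor is partitioned into colors. Choose a color for every index, and sum over all indices but one, each within its chosen color. The partition is *equitable* if such a sum never depends on the value of the remaining index within its color.

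A partition $\mathcal P$ of the constraints and a partition $\mathcal Q$ of the variables form a *reduction coloring* if:

- they are equitable on every $A^f$ and every $P^f$;
- $b_i$ is constant on each $S\in\mathcal P$;
- the sort is constant on each $T\in\mathcal Q$.

The *reduced problem* restricts $x$ to be constant on each $T\in\mathcal Q$, after which constraints of the same color coincide. The reduction is *exact* if it leaves the optimal value unchanged. Color refinement finds the coarsest reduction coloring, and exactness for that coloring implies exactness for all finer ones.

For $C^1$ functions of real variables, [17] gives a second definition, which we call a *gradient coloring*. The data $b,l,u$ must be constant on colors. In addition, at every point of the box that is constant on colors:

- the partial derivatives of $F$, and those of each $\sum_{i\in S}G_i$, are constant on each $T\in\mathcal Q$;
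- the values $G_i$ are constant on each $S\in\mathcal P$.

## 3 Methods

### 3.1 Hidden Convexity and the Converse Theorem

Maps of one variable, and binary operations, act on tuples coordinatewise.

**Definition.** Let $\Gamma$ be a real family. A *section* is a function on $I$ obtained by fixing all but one argument of some $f\in\Gamma$. A value $a$ *dominates* $b$ if $g(a)\le g(b)$ for every section $g$. The family is *irredundant* if, for some $\delta>0$, no value dominates a different value at distance less than $\delta$.

If $a$ dominates $b$, then replacing the value $b$ by $a$ never increases an objective or a constraint. Irredundancy excludes this degeneracy locally. It holds, for example, if one section is strictly increasing and another is strictly decreasing.

**Definition.** A real family is *convexifiable* if there is an increasing homeomorphism $\varphi:I\to[0,1]$ such that $f\circ\varphi^{-1}$ is convex on $[0,1]^k$ for every $f\in\Gamma$.

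**Theorem 1.** *For an irredundant real family $\Gamma$, the following are equivalent.*

1. *The reduction is exact for every $\Gamma$-program and every reduction coloring.*
2. *$\Gamma$ is convexifiable.*
3. *The feasible set of every $\Gamma$-program is connected or empty.*
4. *Every local minimum of every $\Gamma$-program is a global minimum.*

*If the members of $\Gamma$ are $C^1$, the same holds with gradient colorings in (1).*

For general families we need three more notions.

**Definition.** A *midpoint* for $\Gamma$ is a commutative operation $M$ on each sort such that

$$f(M(x,y))\le \tfrac12\big(f(x)+f(y)\big)\tag{1}$$

for all $f\in\Gamma$ and all $x,y$ in the domain of $f$.

A *mean* for $\Gamma$ assigns a point $\beta(\mu)\in D$ to each finitely supported probability measure $\mu$ with rational weights on a sort $D$, so that

$$f(\beta(\mu_1),\dots,\beta(\mu_k))\le\int f\,d\pi\tag{2}$$

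for all $f\in\Gamma$ and every probability measure $\pi$ with marginals $\mu_1,\dots,\mu_k$. We require no continuity or measurability of $M$ or $\beta$.

A *switch* is a system with solution set $W$, together with $\Gamma$-sums $p,q$, such that $p+q$ is constant on $W$ and $p$ takes exactly two values on $W$.

**Theorem 2.** *For any family $\Gamma$, the following are equivalent.*

1. *The reduction is exact for every $\Gamma$-program and every reduction coloring.*
2. *$\Gamma$ has a midpoint.*
3. *$\Gamma$ has no switch.*
4. *$\Gamma$ has a mean.*

In complexity statements, $\Gamma$ is fixed and input programs have rational data. They are *normalized*, meaning that the coefficients of each $\Gamma$-sum add up to at most 1. The *$\varepsilon$-feasibility problem* is to distinguish feasible systems from systems with no $\varepsilon$-feasible point.

**Theorem 3.**

1. *If the conditions of Theorem 2 fail, then $\varepsilon$-feasibility is NP-hard for some $\varepsilon>0$ and some finite subfamily of $\Gamma$.*
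2. *If they hold and $\Gamma$ has finitely many sorts and functions, then $\varepsilon$-feasibility is in $\mathrm P$ for each fixed $\varepsilon>0$.*
3. *Suppose they hold for a real family of finitely many Lipschitz functions, each computable to any accuracy in polynomial time. Given a feasible normalized program, one can find an $\varepsilon$-feasible point with objective at most the optimum plus $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

**Example 3.1** (Nonconvex quadratically constrained programs)**.** Let $I=[0,1]$ and $\Gamma=\{x^2,-x^2,-x,-xy\}$. The map $\varphi(x)=x^2$ convexifies this family, whose tractability is known [9]. The reduction is therefore exact for all of its programs.

Now add the function $x$. Since $x^2$ and $-x^2$ must both become convex, the only candidate is $\varphi(x)=x^2$, and it makes $x$ strictly concave. The enlarged family is therefore NP-hard, and the reduction must fail somewhere. Indeed, minimizing $x_1+x_2$ subject to $-x_1^2-x_2^2\le-1$ gives 1, while the reduced problem gives $\sqrt2$.

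We prove Theorem 2 first and then convert a midpoint into a coordinate.

### 3.2 Proof of Theorem 2

**Lemma 1.** *Suppose $\Gamma$ has no switch. Let $W$ be the solution set of a system, and let $t=(t_1,\dots,t_L)$ be a list of terms whose sum is constant on $W$. Then $t(W)\subseteq\mathbb R^L$ is convex.*

*Proof.* Let $c$ be the constant. For $\lambda\in\mathbb R^L$ and $\Lambda\ge\max_r|\lambda_r|$, we have

$$\lambda\cdot t=\sum_r(\Lambda+\lambda_r)t_r-\Lambda c\quad\text{on }W.$$

Hence any linear equation or inequality in $t$ can be imposed by adding constraints to the system.

Suppose that $y,y'\in t(W)$ and that the segment between them is not contained in $t(W)$. Add constraints forcing $t$ onto the line through $y$ and $y'$. With $\lambda=y'-y$, put

$$p=\sum_r(\Lambda+\lambda_r)t_r,\qquad q=\sum_r(\Lambda-\lambda_r)t_r.$$

On the new solution set, $p+q=2\Lambda c$, and the values of $p$ form a compact set that is not an interval. Let $\alpha_0<\alpha_1$ be the endpoints of a gap in this set. Adding $p\le\alpha_1$ and $q\le2\Lambda c-\alpha_0$ gives a switch. ∎

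**Lemma 2.** *Suppose $\Gamma$ has no switch. Let a finite group $H$ permute the variables of a feasible system, preserving sorts and the solution set $X$. Then some point of $X$ is constant on every orbit.*

*Proof.* Let $\Gamma_0$ be the finite set of functions in the system, and let $K$ bound their arities. Fix $\eta>0$. Give the space of assignments the maximum metric, and cover it by $C$ sets of diameter at most $\eta$.

Take $N=CK$ disjoint copies of the system. Let $t$ list all terms that can be formed from $\Gamma_0$ and the copied variables, including terms that mix copies. Let $W$ be the set of minimizers of $\sum_r t_r$ over $X^N$. It is nonempty, and one extra constraint defines it.

The group $H^N$ preserves $W$ and permutes the entries of $t$. By Lemma 1, $t(W)$ is convex, so it contains the average of an orbit. Thus there is $w=(w^1,\dots,w^N)\in W$ such that $t(w)$ is fixed by $H^N$.

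By the pigeonhole principle, after relabeling, $w^1,\dots,w^K$ lie within $\eta$ of each other. Choose a representative $\bar j$ of the orbit of each variable $j$, the same for the whole orbit. The factors of $H^N$ act independently, so every term $f(x_{j_1},\dots,x_{j_k})$ of the original system satisfies

$$f(w^1_{j_1},\dots,w^k_{j_k})=f(w^1_{\bar j_1},\dots,w^k_{\bar j_k}).$$

Define $y_j=w^1_{\bar j}$. The arguments on the left are within $\eta$ of those given by $w^1$, and the arguments on the right are within $\eta$ of those given by $y$.

Since $w^1\in X$, uniform continuity shows that $y$ violates each constraint by an amount tending to 0 with $\eta$. Each $y$ is constant on orbits. A subsequential limit as $\eta\to0$ is the required point. ∎

We now prove the four implications.

**(1) ⇒ (2).** The set of all choices of commutative operations is a product of compact spaces, and each instance of Equation 1 defines a closed subset. By Tychonoff's theorem, it suffices to satisfy finitely many instances $(f,a,b)$.

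For each sort, introduce variables $z_{cd}$ and $z_{dc}$ for every pair $(c,d)=(a_r,b_r)$ that occurs in that sort. For each instance, impose

$$f(z_{a_1b_1},\dots,z_{a_kb_k})+f(z_{b_1a_1},\dots,z_{b_ka_k})\le f(a)+f(b).\tag{3}$$

Take $F=0$. The assignment $z_{cd}=c$ is feasible.

The involution $z_{cd}\leftrightarrow z_{dc}$ preserves the coefficients of each constraint. Its orbits, with each constraint in its own color, therefore form a reduction coloring. Exactness gives a solution with $z_{cd}=z_{dc}$, and we set $M(c,d)=z_{cd}$.

**(2) ⇒ (3).** Given a switch, choose $x,y\in W$ with $p(x)\ne p(y)$, and let $z=M(x,y)$. Equation 1 extends to $\Gamma$-sums. Hence $z\in W$, and each of $p(z),q(z)$ is at most the corresponding average. Since $p+q$ is constant, $p(z)=\frac12(p(x)+p(y))$. This is a third value of $p$, a contradiction.

**(3) ⇒ (4).** The measures with given rational, finitely supported marginals form a polytope with rational vertices. Together with Tychonoff's theorem, this reduces the task to finitely many instances $(f,\pi)$ of Equation 2 with $\pi$ rational. Let $L$ be a common denominator.

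For each marginal $\mu$ that occurs, fix a list $a_\mu(1),\dots,a_\mu(L)$ with empirical distribution $\mu$. For each $\pi$, there are permutations $\sigma_1,\dots,\sigma_k\in S_L$ such that $\pi$ is the empirical distribution of the tuples

$$\big(a_{\mu_1}(\sigma_1 i),\dots,a_{\mu_k}(\sigma_k i)\big),\qquad 1\le i\le L.$$

Introduce variables $z_{\mu,\tau}$ for $\tau\in S_L$, and for each instance impose

$$\frac1{L!}\sum_{\tau\in S_L}f(z_{\mu_1,\sigma_1\tau},\dots,z_{\mu_k,\sigma_k\tau})\le\int f\,d\pi.$$

The assignment $z_{\mu,\tau}=a_\mu(\tau(1))$ satisfies these constraints with equality. Right multiplication by $S_L$ preserves each constraint. By Lemma 2, there is a solution in which $z_{\mu,\tau}$ does not depend on $\tau$. Take its value as $\beta(\mu)$.

**(4) ⇒ (1).** Let $x$ be feasible. Let $\mu_T$ be the empirical distribution of $(x_j)_{j\in T}$, and put $\hat x_j=\beta(\mu_T)$ for $j\in T$.

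Fix $f$, a color $S\in\mathcal P$, and colors $T_1,\dots,T_k\in\mathcal Q$. By equitability, the weights $\sum_{i\in S}P^f_{ij_1\dots j_k}$ on $T_1\times\dots\times T_k$ have uniform marginals. If they are not all zero, normalizing them and pushing them forward by $x$ gives a measure with marginals $\mu_{T_1},\dots,\mu_{T_k}$. Applying Equation 2 and summing gives

$$\sum_{i\in S}G_i(\hat x)\le\sum_{i\in S}G_i(x)\le\sum_{i\in S}b_i.$$

Equitability in the index $i$ makes $G_i(\hat x)$ constant on $S$, so $\hat x$ is feasible. The same argument with $A^f$ gives $F(\hat x)\le F(x)$. ∎

**Remark.** The passage from a binary operation to operations of all arities has analogues for finite-valued families [10] and for nonpositively curved spaces [13]. Here it uses only compactness of the sorts and continuity of the functions.

### 3.3 From a Midpoint to a Coordinate

Convexity with respect to a general mean goes back to Aumann [3]. Classical results such as Aczél's [1] show that a continuous, strictly monotone mean satisfying suitable identities has the form $\varphi^{-1}(\frac12(\varphi(a)+\varphi(b)))$.

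Our midpoints need not have this form. For $\Gamma=\{x,1/x\}$ on $[1,2]$, any commutative choice between the harmonic and arithmetic means is a midpoint. We will recover a coordinate by averaging the behavior of $M$ over all small scales.

**Proposition 1.** *Let $\Gamma$ be an irredundant real family. Suppose that $M:I^2\to I$ is commutative, that $M(a,b)$ always lies in the closed interval between $a$ and $b$, and that Equation 1 holds. Then $\Gamma$ is convexifiable.*

We begin with two simplifications.

First, replace $M(a,b)$ by the largest $c$ such that $(a,b,c)$ lies in the closure of the graph of $M$. The new operation is upper semicontinuous, hence Borel. It satisfies the same hypotheses, because $f$ is continuous and each coordinate in Equation 1 can be approximated separately.

Second, enlarge $\Gamma$ to the set of all continuous functions satisfying Equation 1. Its members of one variable form a convex cone $\mathcal C$. This cone contains all sections, since $M(a,a)=a$.

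#### 3.3.1 Monotone Functions

**Lemma 3.** *Let $g\in\mathcal C$ and $a<b$. If $g(a)<g(b)$, then $g$ is strictly increasing on $[b,\max I]$. If $g(a)>g(b)$, then $g$ is strictly decreasing on $[\min I,a]$.*

*Proof.* If $0<|a-b|<\delta$, then $M(a,b)$ lies strictly between $a$ and $b$. Indeed, $M(a,b)=a$ would make $a$ dominate $b$, and likewise with $a,b$ exchanged.

Let $a<b<c$ with $c-a<\delta$. We claim that $g(b)\le\max(g(a),g(c))$ for all $g\in\mathcal C$. Otherwise, take the maximal interval $(a',c')$ around $b$ on which $g$ exceeds this maximum. Equation 1 then fails for the pair $a',c'$.

Suppose in addition that $g(a)<g(b)$. By irredundancy, some $g_1\in\mathcal C$ has $g_1(b)>g_1(c)$. For small $\lambda>0$, the function $g+\lambda g_1$ is smaller at $a$ than at $b$. By the claim, it is at least as large at $c$ as at $b$. Hence $g(c)>g(b)$.

Finally, let $a<b$ be arbitrary with $g(a)<g(b)$. Some pair $a'<b'$ in $[a,b]$ has $b'-a'<\delta/2$ and $g(a')<g(b')$. Apply the preceding paragraph along increasing chains that start with $a',b'$ and have steps shorter than $\delta/2$. This proves the first assertion, and the second is symmetric. ∎

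In particular, no $g\in\mathcal C$ has a strict local maximum in the interior of $I$. Also, on any compact interval $J$ in the interior of $I$, some $\theta\in\mathcal C$ is strictly increasing and some $v\in\mathcal C$ is strictly decreasing. To obtain them, apply irredundancy to two nearby points on each side of $J$.

#### 3.3.2 Construction on a Subinterval

**Lemma 4.** *Let $J$ be a nondegenerate compact interval in the interior of $I$. There is a continuous, strictly increasing $\varphi:J^\circ\to\mathbb R$ such that $f\circ\varphi^{-1}$ is convex on $\varphi(J^\circ)^k$ for every $f\in\Gamma$.*

*Proof.* Use $\theta$ as the coordinate on $J$, so that $\theta(a)=a$, and write $J=[a_-,a_+]$. Then $M(a,b)\le\frac{a+b}2$. Since $v$ is decreasing,

$$v\big(\tfrac{a+b}2\big)\le v(M(a,b))\le\tfrac12\big(v(a)+v(b)\big).$$

Thus $v$ is convex. Let $N\subset J^\circ$ be the countable set where it is not differentiable. Below, $K$ is any compact subinterval of $J^\circ$, and constants may depend on $K$ and $f$. On $K$, the slopes of $v$ are bounded and bounded away from zero.

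**Step 1: Each $f$ is Lipschitz on $K^k$.** Let $|f|\le B$, let $g$ be a section of $f$, and let $a<b$ lie in $K$.

If $0<\lambda<\frac{g(b)-g(a)}{v(a)-v(b)}$, then $g+\lambda v$ is larger at $b$ than at $a$. By Lemma 3, it is larger still at $a_+$, so $\lambda(v(b)-v(a_+))\le2B$. The symmetric argument applies to $g+\lambda\theta$ and $a_-$. Together they give

$$-\frac{2B(b-a)}{a-a_-}\le g(b)-g(a)\le\frac{2B\,(v(a)-v(b))}{v(b)-v(a_+)}.$$

These bounds are uniform over the sections of $f$.

**Step 2: Each $f$ is locally a difference of convex functions.** For $h\ge0$, put

$$e_h(a)=a-M(a-h,a+h).$$

Equation 1 for $v$, with the lower bound on $|v'|$, gives

$$0\le 2e_h(a)\le C\big(v(a+h)+v(a-h)-2v(a)\big)\qquad(a\pm h\in K).\tag{4}$$

If $x\pm\xi\in K^k$, then Step 1 and Equation 1 give

$$f(x)\le\tfrac12\big(f(x+\xi)+f(x-\xi)\big)+C_1\sum_je_{|\xi_j|}(x_j).$$

By Equation 4, the continuous function $f(x)+C_2\sum_jv(x_j)$ is midpoint convex, hence convex, on $K^k$.

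It follows that the distributional derivatives $\partial_i\partial_jf$ are Radon measures. It also follows that each $g\in\mathcal C$ has one-sided derivatives $g'_-,g'_+$ of locally bounded variation on $J^\circ$, which agree outside a countable set.

**Step 3: A correction at each kink of $v$.** Fix $a\in N$. The pairs $(g'_-(a),g'_+(a))$, for $g\in\mathcal C$, form a convex cone in $\mathbb R^2$. Since there are no strict local maxima, this cone misses the open quadrant where the first entry is positive and the second is negative.

Separation gives $s,t\ge0$, not both zero, with $s\,g'_-(a)\le t\,g'_+(a)$ for all $g\in\mathcal C$. Taking $g=\theta$ gives $s\le t$. Taking $g=v$ then gives $s>0$. Thus $\rho_a=t/s$ satisfies

$$g'_-(a)\le\rho_a\,g'_+(a)\quad(g\in\mathcal C),\qquad 1\le\rho_a\le\frac{v'_-(a)}{v'_+(a)}.\tag{5}$$

Since $\log|v'|$ is monotone and locally bounded, $\sum_{a\in N\cap K}\log\rho_a$ is finite.

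**Step 4: Averaging over scales.** Choose a positive linear functional $\operatorname{LIM}$ on bounded functions of $h>0$ that extends the limit as $h\downarrow0$ and is invariant under $h\mapsto ch$ for every $c>0$.

Such a functional exists by the Markov–Kakutani theorem. The positive extensions of the limit form a nonempty weak-* compact convex set, on which dilations act as commuting continuous affine maps. The value of $\operatorname{LIM}$ depends only on small $h$.

For $\zeta\in C_c(J^\circ)$, define

$$\int\zeta\,d\kappa=\operatorname{LIM}\ \frac2{h^2}\int\zeta(a)e_h(a)\,da.$$

The second difference quotients of $v$ converge against such test functions to the measure $v''$. By Equation 4, the expression is therefore bounded for small $h$. It defines a Radon measure with $0\le\kappa\le Cv''$ locally. In particular, all atoms of $\kappa$ lie in $N$.

The measure $\kappa$ and the numbers $\rho_a$ do not depend on $f$.

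**Step 5: A Hessian inequality.** Fix $f\in\Gamma$ of arity $k$. Let $\kappa_j$ be the product of $\kappa$ in coordinate $j$ with Lebesgue measure in the other coordinates. With $\mathbf e_j$ the $j$th unit vector, define

$$d_j(x)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+t\mathbf e_j)-f(x')}t.$$

This function is locally bounded and upper semicontinuous.

If $x_j\notin N$ and $\partial_jf(x)$ exists, then $d_j(x)=\partial_jf(x)$. This follows from the decomposition in Step 2: for a convex function, these difference quotients converge to the partial derivative wherever it exists.

Fix $\xi\in\mathbb R^k$ and a smooth $\zeta\ge0$ with compact support in $(J^\circ)^k$. Let $c_j>d_j$ be continuous functions on that support. Move from $M(x-h\xi,x+h\xi)$ to $x$ one coordinate at a time. By compactness, for all small $h$ and all $x$ in the support,

$$f(x)-f\big(M(x-h\xi,x+h\xi)\big)\le\sum_jc_j(x)\,e_{h|\xi_j|}(x_j).$$

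Combining this with Equation 1 gives

$$f(x+h\xi)+f(x-h\xi)-2f(x)+2\sum_jc_j(x)\,e_{h|\xi_j|}(x_j)\ge0.$$

Multiply by $\zeta(x)/h^2$, integrate, and apply $\operatorname{LIM}$. Dilation invariance lets the same $\kappa$ serve for all the step sizes $h|\xi_j|$, so

$$\sum_{i,j}\xi_i\xi_j\int\zeta\,d(\partial_i\partial_jf)+\sum_j\xi_j^2\int\zeta c_j\,d\kappa_j\ge0.$$

Let $c_j$ decrease to $d_j$. We conclude that the matrix of measures

$$\mathcal H=(\partial_i\partial_jf)_{i,j}+\operatorname{diag}(d_j\kappa_j)\tag{6}$$

is positive semidefinite. Equivalently, its density with respect to a dominating measure is positive semidefinite almost everywhere.

**Step 6: The coordinate.** Let $\kappa^c$ be the restriction of $\kappa$ to $J^\circ\setminus N$, which has no atoms. Choose a positive nondecreasing function $\omega$ and a function $\varphi$ with

$$d(\log\omega)=\kappa^c+\sum_{a\in N}(\log\rho_a)\,\delta_a,\qquad \varphi(a)=\int^a\frac{dt}{\omega(t)}.$$

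The map $\varphi$ is increasing and locally bi-Lipschitz. Put $\tilde f=f\circ\varphi^{-1}$. To prove that $\tilde f$ is convex, it suffices to show that the matrix

$$T_{ij}=-\int\partial_j\tilde f\,\partial_i\chi\,dy$$

is positive semidefinite for every smooth, compactly supported $\chi\ge0$.

Write $\zeta=\chi\circ\varphi$, $\omega_j=\omega(x_j)$, and $\Omega=\prod_j\omega_j$. Substituting $y=\varphi(x)$ gives

$$T_{ij}=-\int(\omega_j\,\partial_jf)\,(\partial_i\zeta)\,\frac{\omega_i}\Omega\,dx.$$

The factor $\omega_i/\Omega$ does not depend on $x_i$.

We use the slicing theorem for functions of locally bounded variation [2, Section 3.11]. It states that the derivative in direction $i$, and its total variation, are obtained by integrating the corresponding one-dimensional measures on lines in that direction against Lebesgue measure in the other coordinates.

Applied to $\partial_jf$, this shows that $|\partial_i\partial_jf|$ vanishes on $\{x_r\in N\}$ when $r\ne i$. Since $\partial_i\partial_jf=\partial_j\partial_if$, it also vanishes there when $r\ne j$. The measure $\kappa_j$ likewise vanishes there when $r\ne j$.

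Let $E$ be the set of points with no coordinate in $N$. For $i\ne j$, integration by parts along lines now gives

$$T_{ij}=\int_E\frac\zeta\Omega\,\omega_i\omega_j\,d\mathcal H_{ij}.$$

For $i=j$, let $g$ be the section of $f$ along a line in direction $j$. Integration by parts on this line produces the measure $d(\omega g')$. Its atom at $a\in N$ is

$$\omega(a-)\big(\rho_ag'_+(a)-g'_-(a)\big),$$

which is nonnegative by Equation 5. Outside $N$, the product rule gives $d(\omega g')=\omega\,(dg'+g'\,d\kappa^c)$. On the line, $g'=d_j$ outside a countable set, hence $\kappa^c$-almost everywhere. Therefore

$$T_{jj}\ge\int_E\frac\zeta\Omega\,\omega_j^2\,d\mathcal H_{jj}.$$

For every $\xi\in\mathbb R^k$, positivity of $\mathcal H$ now gives

$$\sum_{i,j}\xi_i\xi_jT_{ij}\ge\int_E\frac\zeta\Omega\sum_{i,j}(\xi_i\omega_i)(\xi_j\omega_j)\,d\mathcal H_{ij}\ge0.$$

Thus $\tilde f$ is convex. Composing $\varphi$ with $\theta$ returns to the original coordinate. ∎

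#### 3.3.3 Proof of Proposition 1

Exhaust $I^\circ$ by compact intervals $J_n\subset J_{n+1}^\circ$, and take $\varphi_n$ from Lemma 4. Fix $a_0<a_1$ in $J_1^\circ$, and normalize so that $\varphi_n(a_0)=0$ and $\varphi_n(a_1)=1$.

Fix one interval $J_r$, with its monotone functions $\theta,v\in\mathcal C$. For $n>r$, both are convex in the coordinate $\varphi_n$. Hence, on $J_r$, the function $\varphi_n$ is concave as a function of $\theta$ and convex as a function of $-v$.

With the normalization, the first property bounds $\varphi_n$ above and the second bounds it below, uniformly in $n$. Uniformly bounded concave functions are equicontinuous on interior compact sets. A diagonal subsequence therefore converges locally uniformly on $I^\circ$ to a continuous nondecreasing function $\varphi$.

The limit has the same concavity and convexity properties. If it were constant on a nondegenerate interval, concavity would make it constant to the right and convexity would make it constant to the left. This contradicts the normalization, so $\varphi$ is strictly increasing. The inverses then converge locally uniformly as well, and each $f\circ\varphi^{-1}$ is convex on $\varphi(I^\circ)^k$.

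If $\varphi(I^\circ)$ were unbounded below, every section would become a bounded convex function on an interval unbounded below. Every section would then be nondecreasing, contrary to irredundancy. Similarly, $\varphi$ is bounded above. It therefore extends to a homeomorphism of $I$ onto a compact interval, which we rescale to $[0,1]$. Convexity extends to the boundary by continuity. ∎

### 3.4 Proof of Theorem 1

Assume (2). The map $\varphi$ sends boxes to boxes and turns every $\Gamma$-program into a convex program, which gives (3) and (4). The operation $\varphi^{-1}(\frac12(\varphi(a)+\varphi(b)))$ is a midpoint on every sort, so Theorem 2 gives (1).

Conversely, a switch has a disconnected solution set, and minimizing $p$ over that set produces a local minimum that is not global. By Theorem 2, each of (1), (3), and (4) therefore yields a midpoint, with an operation $M_D$ on every sort $D$. For $a\le b$, define

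$$M(a,b)=M(b,a)=M_{[a,b]}(a,b).$$

This operation satisfies the hypotheses of Proposition 1, so (2) follows.

Now suppose that the members of $\Gamma$ are $C^1$. The coloring used with Equation 3 comes from an involution preserving each constraint, so it is also a gradient coloring. Thus exactness for gradient colorings yields a midpoint, and hence (2).

For the other direction, assume (2) and take a gradient coloring. We adapt the argument of [17]. Treat variables with $l_j=u_j$ as constants. Let $\psi=\varphi^{-1}$, let $\Pi$ average over each variable color, and let $R$ be $F$ or one of the sums $\sum_{i\in S}G_i$.

Let $y$ lie in the interior of the transformed box, and suppose that $\psi$ is differentiable at every coordinate of $\Pi y$. Then $R\circ\psi$ is differentiable at $\Pi y$. Its gradient there is constant on colors, hence orthogonal to $y-\Pi y$. Convexity gives

$$R(\psi(\Pi y))\le R(\psi(y)).$$

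A monotone function is differentiable almost everywhere, so such $y$ are dense. By continuity, the inequality holds throughout the box. For feasible $x$, the point $\psi(\Pi\varphi(x))$ is then feasible, because the $G_i$ of each color agree there. Its objective value is at most $F(x)$. ∎

### 3.5 Time Complexity: Proof of Theorem 3

**Hardness.** Take a switch with $p(W)=\{\alpha,\alpha+\Delta\}$, where $\Delta>0$, and with $p+q=c$ on $W$. We reduce from one-in-three satisfiability without negations, which is NP-complete [14].

Give each Boolean variable $i$ its own copy $x^i$ of the switch. For a clause $\{i,j,k\}$, impose

$$\begin{aligned}p(x^i)+p(x^j)+p(x^k)&\le3\alpha+\Delta,\\ q(x^i)+q(x^j)+q(x^k)&\le3c-3\alpha-\Delta.\end{aligned}$$

A satisfying assignment gives a feasible point.

By compactness, there is $0<\varepsilon_0<\Delta/10$ with the following property. At every $\varepsilon_0$-feasible point of the switch, $(p,q)$ is within $\Delta/10$, in each entry, of either $(\alpha,c-\alpha)$ or $(\alpha+\Delta,c-\alpha-\Delta)$. Read the second case as "true." If an $\varepsilon_0$-feasible point of the whole system has $s$ true variables in a clause, the two inequalities give $|s-1|\le0.4$. Hence $s=1$.

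Only finitely many functions and real constants occur, independently of the formula. Replace the coefficients by close rationals, raise the right-hand sides slightly to rationals, and divide by a fixed constant to normalize. For a real family, also enlarge the boxes slightly within $I$ to have rational endpoints. By uniform continuity, this can be done so that feasibility is preserved and a fixed positive gap remains. This proves (1).

**Deciding feasibility.** Let $\beta$ be a mean, and fix a rational $\eta>0$. In each sort, choose a finite net and a rounding map $a\mapsto a'$ that fixes the net. Choose these, together with rational tables $\hat f$, so that $|\hat f(a')-f(a)|\le\eta$ for all tuples $a$.

The linear program $\mathrm{LP}(s)$ has a probability distribution $\mu_j$ on the net of each variable. For each term, it has a joint distribution with the corresponding marginals. Its constraints are the original ones, with each term replaced by the expectation of $\hat f$ and each $b_i$ replaced by $b_i+s$. For rational $s$, it has two properties:

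- If $x$ is $s$-feasible, then the point masses at the $x'_j$ solve $\mathrm{LP}(s+\eta)$.
- If $\mathrm{LP}(s)$ is feasible, it has a rational solution. By Equation 2, the point $x_j=\beta(\mu_j)$ is then $(s+\eta)$-feasible.

Testing $\mathrm{LP}(\eta)$ with $\eta\le\varepsilon/2$ proves (2).

**Finding a solution.** For a real family, we can fix a variable by shrinking its box to a point of its net. Suppose that $j$ variables are fixed and $\mathrm{LP}((2j+1)\eta)$ is feasible. By the two properties, the next variable can be fixed so that $\mathrm{LP}((2j+3)\eta)$ is feasible. We find its value by trying each net point.

With $n$ variables, this ends at a $(2n+2)\eta$-feasible point. Take $\eta=\varepsilon/(4n+4)$, with $\varepsilon$ rational. For Lipschitz functions the nets have $O(n/\varepsilon)$ points, and the arities are fixed, so the running time is polynomial.

To handle the objective, add a constraint $F\le b_0$. Try $O(1/\varepsilon)$ values of $b_0$, spaced $\varepsilon/2$ apart, and keep the point found for the smallest successful value. This proves (3). The algorithm never evaluates $\beta$ or $\varphi$. ∎

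### 3.6 Necessity of Each Condition

- **Irredundancy in Theorem 1.** Let $\Gamma$ consist of one function $g$ of one variable. Choosing $M(a,b)$ to minimize $g$ between $a$ and $b$ gives a midpoint, so the reduction is exact. If $g$ has a strict interior local maximum, it is not convexifiable.

- **Real variables in Theorem 1.** Let the only sort be three segments joined at a point, and let $\Gamma$ consist of the path metric. No point dominates another, and the geodesic midpoint satisfies Equation 1. However, the sort is not homeomorphic to a convex set.

- **Sums inside constraints.** Let $\Gamma=\{x,-x,x^3\}$ on $[-1,1]$. If each constraint could contain only one term, every feasible set would be a box or empty. Yet $\Gamma$ is not convexifiable, because $x$ and $-x$ force $\varphi$ to be affine.

- **Compactness in Theorem 2.** Let the sort be the unit sphere of $\ell^2$, and let $\Gamma=\{\pm\langle x,y\rangle\}$. The Gram matrices of the solutions of any system form a convex set, so there is no switch. The constraint $\langle x,y\rangle+\langle y,x\rangle\le-2$ is feasible, but has no solution with $x=y$.

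## 4 Future Work

- For variables in a manifold, describe the midpoints of Theorem 2 geometrically. In particular, determine when they can be replaced by the geodesic midpoints of an affine connection.
- Determine when the dependence on $1/\varepsilon$ in Theorem 3 can be improved to a polynomial in $\log(1/\varepsilon)$.
- Find a quantitative form of Theorem 1, bounding the distance from $\Gamma$ to a convexifiable family in terms of the worst error of the reduction.

## 5 Conclusion

We characterized the families of continuous functions on compact metric spaces for which color refinement reduces every constrained program exactly. They are the families that are convex for some commutative midpoint, and every other family has an NP-hard approximate feasibility problem. For irredundant families of real variables, the midpoint can be taken to be the arithmetic mean in a suitable coordinate. In that setting, the convexity hypothesis of the reduction theorem in [17] is necessary, up to an increasing change of variable.

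## References

[1] J. Aczél. On mean values. Bulletin of the American Mathematical Society, vol. 54, pages 392–400, 1948.

[2] L. Ambrosio, N. Fusco, and D. Pallara. Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, 2000.

[3] G. Aumann. Konvexe Funktionen und die Induktion bei Ungleichungen zwischen Mittelwerten. Sitzungsberichte der Bayerischen Akademie der Wissenschaften, 1933.

[4] L. Barto and S. Butti. Weisfeiler-Leman invariant promise valued CSPs. Principles and Practice of Constraint Programming, 2022, arXiv:2205.04805.

[5] M. Bodirsky, P. Jonsson, and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. Logical Methods in Computer Science, vol. 8, no. 4, 2012.

[6] S. Butti and V. Dalmau. Fractional homomorphism, Weisfeiler-Leman invariance, and the Sherali-Adams hierarchy for the constraint satisfaction problem. Mathematical Foundations of Computer Science, 2021.

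[7] I. Fatkhullin, N. He, G. Lan, and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.

[8] M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. European Symposium on Algorithms, pages 505–516, 2014.

[9] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Computational Optimization and Applications, vol. 26, pages 143–154, 2003.

[10] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. SIAM Journal on Computing, vol. 44, no. 1, pages 1–36, 2015.

[11] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.

[12] M. Mladenov, L. Kleinhans, and K. Kersting. Lifted inference for convex quadratic programs. Proceedings of the AAAI Conference on Artificial Intelligence, vol. 31, no. 1, 2017.

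[13] A. Navas. An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map. Ergodic Theory and Dynamical Systems, vol. 33, pages 609–623, 2013.

[14] T. J. Schaefer. The complexity of satisfiability problems. ACM Symposium on Theory of Computing, pages 216–226, 1978.

[15] J. Thapper and S. Živný. The complexity of finite-valued CSPs. Journal of the ACM, vol. 63, no. 4, 2016.

[16] Y. Xia. A survey of hidden convex optimization. arXiv:1902.10921, 2019.

[17] B. Zhu. Dimension reduction for smooth convex optimization via color refinement. Manuscript, October 2025.

[18] B. Zhu and Z. Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.
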